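\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{The exchange rate between information and fitness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mutual information bounds the fitness value of a shared cue, but the two are equal only under special conditions on the payoffs. Here we show that in two broad limits they are proportional. We study a large population in an environment that is redrawn independently each generation. Suppose first that the frequencies of the environmental states are given by independent random weights, none of them dominant, and that cues report on a label, with a fixed finite range, assigned to the states at random. If the weights obey a local form of Zipf's law, then \emph{every} fitness matrix has an exchange rate $\kappa\in[0,1]$: each such cue is worth $\kappa$ times its mutual information, up to an additive error that vanishes uniformly in the matrix. The Zipf condition is also necessary for this conclusion to hold for every matrix. The second limit allows arbitrary frequencies and arbitrary cues. It takes a fixed number of states with independent, identically distributed fitness landscapes, each a monotone, regularly or rapidly varying function of a Gaussian field whose expected maximum diverges. There $\kappa$ is set by the tail of the fitness distribution. For regular variation of positive index we also find the value of a cue under mixed aggregate and idiosyncratic risk.
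\end{abstract}

\section{Introduction}

An experimenter can count the bits that pass through a sensory system without knowing what the organism does with them. Natural selection, however, responds only to their consequences. Whenever mutual information is used to rank sensors or signals, one is assuming that the count is a good guide to the consequences.

Bergstrom and Lachmann \cite{BL} examined this assumption in a model of bet-hedging. They measured the worth of a cue $C$ about an environment $\Phi$ by the increase $G$ in long-term growth rate that the cue permits. As in the theory of gambling \cite{Kelly,BC}, $G$ is at most the mutual information $I(\Phi;C)$. Equality holds when there are as many phenotypes as environments, the fitness matrix is invertible, and all phenotypes are produced whatever the cue says. Elsewhere $G$ depends on the payoffs, and two cues carrying the same number of bits can have very different values.

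Later work has refined the conditions for equality \cite{DBL,MLG} and has emphasized their limits. Imperfect selection brings the payoffs back into the formula \cite{RL,Rivoire}, and individual sensing can break even the upper bound \cite{RL,KS}. In decision theory, Jiao et al.\ \cite{Jiao} proved that on three or more states a data-processing axiom forces the value of information to be a multiple of mutual information. Their result singles out logarithmic loss, so it does not apply to an organism whose payoffs are arbitrary. Closest in spirit to our approach, Marzen and DeDeo \cite{MD} found that rate--distortion curves in large random environments are insensitive to the particular environment drawn.

For comparing cues, equality is more than we need. It is enough that all bits have the same price.

\begin{quote}
{\bf Definition:} A family of cues has {\em exchange rate} $\kappa$, with error $\varepsilon$, if $|G-\kappa I(\Phi;C)|\le\varepsilon$ for every cue in the family.
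\end{quote}

We ask ``when does an exchange rate exist?'' Our main answer places no condition on the fitness matrix. If the states have independent random weights, none dominant, and cues report on a random label of the state, then all matrices have an exchange rate with vanishing error exactly when the weights locally obey Zipf's law (Theorems \ref{thm:main} and \ref{thm:converse}). The only fact about fitness used to prove proportionality is the inequality $0\le G\le I$. We then remove all conditions on frequencies and cues, at the price of drawing the payoffs from a class of random landscapes (Theorem \ref{thm:landscape}). For such landscapes we also treat the mixture of aggregate and idiosyncratic risk that was set aside in \cite{BL} (Theorem \ref{thm:mixed}).

\section{A model of growth under uncertainty}

Each year the environment is in one of $N$ states, drawn independently of other years with probabilities $p_i$. There are finitely many phenotypes. Phenotype $j$ has fitness $w_{ij}\ge0$ in state $i$, and each row of $W=(w_{ij})$ has a positive entry. A large population that produces the phenotypes in proportions $x$ grows at rate $\sum_ip_i\log(Wx)_i$. Write $R(p)$ for the maximum over $x$. If all individuals see the same cue $C$ before they develop, its fitness value is
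\[
G=\E\,R\bigl(\Pr(\Phi=\cdot\mid C)\bigr)-R(p).
\]
Cues take finitely many values and logarithms are natural.

Rescaling a row of $W$ does not change $G$, so we may take each row maximum to be 1. It helps to allow unnormalized frequencies $t\in[0,\infty)^N$, with total $|t|$. Define the \emph{load} and the entropy by
\[
L(t)=\min_x\sum_it_i\log\frac1{(Wx)_i},\qquad H(t)=\sum_it_i\log\frac{|t|}{t_i},
\]
omitting terms with $t_i=0$. Products of vectors are taken coordinatewise. If $p=t/|t|$ and $P_c$ is the vector of likelihoods $\Pr(C=c\mid\Phi=i)$, then
\begin{equation}\label{eq:G}
|t|\,G=L(t)-\sum_cL(tP_c).
\end{equation}
With $H$ in place of $L$, the right side is $|t|\,I(\Phi;C)$. The bound $0\le G\le I$ of \cite{BC,BL} thus takes the following form. We write $\Ent(Y)=\E Y\log Y-\E Y\log\E Y$.

\begin{lemma}\label{lem:basic}
The functions $L$ and $H-L$ are concave, homogeneous of degree one, zero on the coordinate axes, nondecreasing and continuous. The function $L(t)+\sum_it_i\log t_i$ is convex. Hence, for a random vector $\tau\ge0$ with finitely many values,
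\begin{equation}\label{eq:ent}
0\le L(\E\tau)-\E L(\tau)\le\sum_i\Ent(\tau_i).
\end{equation}
\end{lemma}

\begin{proof}
The load is a minimum of linear functions, so it is concave. Also
\[
H(t)-L(t)=\max\Bigl\{\sum_it_i\log\frac{(W\xi)_i}{t_i}:\ \xi\ge0,\ |\xi|=|t|\Bigr\}.
\]
The objective is jointly concave in $(t,\xi)$ and the constraints are linear, so $H-L$ is concave. Both functions are homogeneous and vanish on the axes. They are therefore superadditive, nonnegative and nondecreasing. It follows that
\begin{equation}\label{eq:mono}
0\le L(t')-L(t)\le H(t')-H(t)\qquad\text{for }t\le t'.
\end{equation}
Comparing two points with their coordinatewise minimum gives continuity. Finally, $L+\sum_it_i\log t_i=|t|\log|t|-(H-L)$ is convex, and Jensen's inequality gives \eqref{eq:ent}.
\end{proof}

\section{Two examples}

\subsection*{Example 1}

An exchange rate need not equal 1 and need not involve bet-hedging. Suppose that the attainable vectors of fitnesses form the fitness set \cite{Levins}
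\begin{equation}\label{eq:K}
K_\kappa=\Bigl\{y\ge0:\ \sum_iy_i^{1/\kappa}\le1\Bigr\},\qquad0<\kappa\le1,
\end{equation}
and let $K_0$ be the unit cube. The best choice is $y_i=p_i^\kappa$. Thus $R(p)=-\kappa H(p)$, and $G=\kappa I$ for every cue. This trade-off looks contrived, but Section \ref{sec:landscape} shows that random landscapes produce it.

\subsection*{Example 2}

Now take the symmetric example of \cite{BL} with $N$ states: $w_{ii}=a>1$, and $w_{ij}=1$ for $i\ne j$. If $n$ states are equally likely and the rest impossible, then $R=\log(1+(a-1)/n)$. Let $a=N+1$, let all $N$ states be equally likely, and let the cue identify one of $k$ equal blocks of states. Then
\[
G=\log\frac{1+k}2,\qquad I=\log k .
\]
The ratio is about $0.58$ for $k=2$ and $0.66$ for $k=4$, and it tends to 1 as $k$ grows. There is no common price, however large $N$ is. We will see that the cause is the equal frequencies and not the matrix.

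\section{Extending the model to complex environments}

Fix any fitness matrix. Draw independent positive weights $t_1,\dots,t_N$, not necessarily identically distributed, with $\sum_i\E t_i=1$. Put $T=\sum_it_i$ and $p_i=t_i/T$. The weights are drawn once and then govern all years, and the population's strategy may depend on them.

Two numbers describe the weights. The first is
\[
s=\sum_i\E t_i^2,
\]
which is small when no state is dominant. Note that $\Var T\le s$. For the second, put
\[
z_i(u)=e^u\Pr(t_i>e^u),\qquad d(h)=\sum_i\int_{\mathbb R}|z_i(u-h)-z_i(u)|\,du,\qquad\eta=\max_{0\le h\le1}d(h).
\]
The sum $\sum_iz_i(u)$ has integral 1. It is the frequency $e^u$ multiplied by the expected rank of a state with that frequency, and Zipf's law says that this product is constant. For identically distributed weights, $\eta$ is small when the product is nearly constant, on average, over frequency ranges of bounded ratio. In general the same is asked of the individual $z_i$. We call $\eta\to0$ the \emph{local Zipf condition}.

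The function $d$ is even and subadditive. Since $z_i(u-h)\ge e^{-h}z_i(u)$ for $h\ge0$, and the two functions have the same integral,
\begin{equation}\label{eq:d}
d(h)\le2h\quad\text{and}\quad d(h)\le\eta\lceil h\rceil\qquad(h\ge0).
\end{equation}

Next give each state a label $X_i\in\{1,\dots,k\}$, where $k\ge2$. The labels are drawn once from a positive distribution $q$, independently of each other and of the weights. A \emph{cue about the label} is the output of a channel $P(c\mid m)$ whose input $m$ is the label of the current state. Let $I_q$ be the mutual information of this channel under the input distribution $q$.

\begin{theorem}\label{thm:main}
Let $s\le1$. For every fitness matrix there is a number $\kappa\in[0,1]$, depending only on the matrix and the laws of the weights, with the following properties.

(a) For every $k$, every $q$ and every fixed channel,
\[
\E\,|G-\kappa I_q|\le5\eta\log^2(ek)+\sqrt s\,\log(2ek/s).
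\]

(b) Fix $q$. Along any sequence of models with $s\to0$ and $\eta\to0$, whatever the fitness matrices,
\[
\sup_C|G-\kappa I(\Phi;C)|\to0\quad\text{in probability},
\]
where the supremum is over all cues about the label.
\end{theorem}

The channel in (b) may be chosen with full knowledge of the payoffs, weights and labels. In particular, within any class of sensors that read the label, one that maximizes mutual information also maximizes fitness up to a vanishing error.

The local Zipf condition is much weaker than a power law. Let $S_i$ have the law of $\log t_i$ reweighted by $t_i/\E t_i$. Then $z_i/\E t_i$ is the density of $S_i$ minus an independent standard exponential variable. So the condition holds whenever the $S_i$ are broadly and smoothly spread.\footnote{The link between a broad distribution of log probabilities and Zipf's law is discussed in \cite{ACL}. That tails of order $1/x$ can give rise to entropy is familiar from the pooling of St Petersburg games \cite{CS}.} Here are three cases.

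\emph{Lognormal weights.} Let $t_i=\pi_i\exp(\sigma\xi_i-\sigma^2/2)$, with $\xi_i$ standard normal and $\pi$ any positive probability vector. Then $S_i$ is normal with variance $\sigma^2$, so $\eta\le1/\sigma$, while $s=e^{\sigma^2}\sum_i\pi_i^2$. The baseline $\pi$ may be related to the payoffs in any way.

\emph{Many independent factors.} Fix positive probabilities $b_1,\dots,b_r$ summing to 1, whose logarithms do not lie in one arithmetic progression. Draw each of $N=r^n$ weights uniformly from the list of products $b_{j_1}\cdots b_{j_n}$. Then $s=(\sum_jb_j^2)^n\to0$, and $S_i$ is a sum of $n$ independent copies of a non-lattice variable. For a non-lattice law $\mu$ one has $\|\mu^{*n}*g\|_1\to0$ for every integrable $g$ with integral zero \cite{Foguel}. Hence $d(h)\to0$ for each $h$. By \eqref{eq:d} and subadditivity $d$ is 2-Lipschitz, so $\eta\to0$.

\emph{Zipf weights.} Put $v_0=1/(N(1+\log N))$. Let $t_i$ lie in $[v_0,Nv_0]$, with $\Pr(t_i>v)=v_0/v$ for $v_0\le v<Nv_0$. Then $\eta\le2/(1+\log N)$ and $s\le2/(1+\log N)^2$. For fixed $k$, the error in (a) is $O(\log\log N/\log N)$.

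\section{Bounding the error}

We prove Theorem \ref{thm:main} by viewing a message as something that multiplies each weight by a random factor of mean 1. We first show that the effect of such factors depends, up to a small error, on just one entropy. We then show that it is nearly linear in that entropy.

The first step uses Lindeberg's method of replacing one variable at a time. Put $Z_i(u)=\E(t_i-e^u)_+$, so that $Z_i'=-z_i$.

\begin{lemma}\label{lem:replace}
Let $t$ and $\tilde t$ each have independent nonnegative coordinates of finite variance, with $\E t_i=\E\tilde t_i$. Define $\tilde Z_i$ from $\tilde t_i$ in the same way as $Z_i$. Then
\[
|\E L(t)-\E L(\tilde t)|\le\sum_i\|\tilde Z_i-Z_i\|_1 .
\]
\end{lemma}

\begin{proof}
Hold all coordinates but the $i$th fixed, and let $\varphi(y)$ be the load as a function of that coordinate. By Lemma \ref{lem:basic}, $\varphi$ is continuous and concave on $[0,\infty)$, and $\varphi(y)+y\log y$ is convex. So $\varphi'$ is locally Lipschitz on $(0,\infty)$, and $\varphi''(y)=-\theta(\log y)/y$ almost everywhere, with $0\le\theta\le1$. Up to an affine function,
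\[
\varphi(y)=-\int_0^\infty(y-e^u)_+\,\theta(u)\,du-\int_{-\infty}^0(e^u-y)_+\,\theta(u)\,du .
\]
Since $(e^u-y)_+-(y-e^u)_+$ is affine in $y$ and the means agree,
\begin{equation}\label{eq:phi}
\E\varphi(t_i)-\E\varphi(\tilde t_i)=\int\theta(u)\,[\tilde Z_i(u)-Z_i(u)]\,du .
\end{equation}
Now take $t$ and $\tilde t$ independent and replace the coordinates one by one.
\end{proof}

Let $\ell\ge0$ be a random variable with mean 1 and finitely many values. Let $\ell_1,\dots,\ell_N$ be independent copies of it, independent of $t$, and define
\[
\Gamma(\ell)=\E L(t)-\E L(t_1\ell_1,\dots,t_N\ell_N).
\]
For $D\ge0$, let $B_D$ equal $e^D$ with probability $e^{-D}$ and zero otherwise. Set
\[
\gamma(D)=\Gamma(B_D),\qquad\kappa=\gamma(1).
\]
Since $\Ent(B_1)=1$, inequality \eqref{eq:ent} gives $0\le\kappa\le1$.

\begin{lemma}\label{lem:linear}
Put $D=\E\,\ell\log\ell$ and $V=\E\,\ell\log^2\ell$. Then $|\Gamma(\ell)-\kappa D|\le2\eta(1+V)$.
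\end{lemma}

\begin{proof}
\emph{Only $D$ matters.} Let $Y$ have the law of $\log\ell$ reweighted by $\ell$, so that $\E Y=D$ and $\E Y^2=V$. Multiplying $t_i$ by $\ell_i$ changes $Z_i(u)$ into $\E Z_i(u-Y)$. Multiplying it by a copy of $B_D$ gives $Z_i(u-D)$. The difference is
\[
\E Z_i(u-Y)-Z_i(u-D)=\E\int_D^Y[z_i(u-v)-z_i(u-D)]\,dv,
\]
because the subtracted term integrates to $z_i(u-D)\,\E(Y-D)=0$. Lemma \ref{lem:replace} and \eqref{eq:d} give
\begin{equation}\label{eq:step1}
|\Gamma(\ell)-\gamma(D)|\le\eta\,\E\bigl[|Y-D|+\tfrac12(Y-D)^2\bigr]\le\eta\,(\tfrac12+\Var Y).
\end{equation}

\emph{The function $\gamma$ is nearly linear.} Fix $b>0$ and $\lambda\in[0,1]$. Let $\tilde t_i$ have the law of $t_iB_b$. Couple it to $t_i$ by matching quantiles, independently for each $i$. Since $e^u\Pr(\tilde t_i>e^u)=z_i(u-b)$,
\[
\sum_i\E|t_i-\tilde t_i|=\sum_i\int_0^\infty|\Pr(t_i>v)-\Pr(\tilde t_i>v)|\,dv=d(b).
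\]
We mix $t$ and $\tilde t$ in two ways. The vector $\tau$ equals $\tilde t$ with probability $\lambda$ and $t$ otherwise, according to a single coin. The vector $\tau^*$ is formed with a separate such coin for each coordinate.

Given $t$ and $\tilde t$, the two vectors have the same one-dimensional marginals. By \eqref{eq:ent}, their conditional expected loads lie in one interval of length $\sum_i\Ent(\tau_i)$. The functional $\Ent$ is homogeneous and subadditive, vanishes on constants, and is at most $1/e$ on indicator variables. So $\Ent(\tau_i)\le|t_i-\tilde t_i|/e$, and
\[
|\E L(\tau)-\E L(\tau^*)|\le d(b)/e .
\]
Now $\E L(t)-\E L(\tau)=\lambda\gamma(b)$. Also $\E L(t)-\E L(\tau^*)=\Gamma(\ell^*)$, where $\ell^*$ equals $B_b$ with probability $\lambda$ and 1 otherwise. The variable $Y$ belonging to $\ell^*$ equals $b$ with probability $\lambda$ and 0 otherwise. Applying \eqref{eq:step1} to $\ell^*$, we get
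\[
|\lambda\gamma(b)-\gamma(\lambda b)|\le\eta\,\bigl[\lceil b\rceil/e+\tfrac12+\lambda(1-\lambda)b^2\bigr].
\]
If $D\le1$, take $b=1$ and $\lambda=D$, which gives $|\gamma(D)-\kappa D|\le\frac32\eta$. If $D>1$, take $b=D$ and $\lambda=1/D$ and multiply by $D$, which gives $|\gamma(D)-\kappa D|\le2\eta D^2$. Adding \eqref{eq:step1} completes the proof.
\end{proof}

We also need to know that a single random world resembles the average one. The information bound supplies this as well.

\begin{lemma}\label{lem:var}
Suppose that the pairs $\bigl(t_i,\Pr(C=\cdot\mid\Phi=i)\bigr)$ are independent across $i$, with $t_i\ge0$, $\sum_i\E t_i=1$ and $\sum_i\E t_i^2=s$. Then $F=L(t)-\sum_cL(tP_c)$ satisfies
\[
\Var F\le s\log^2\bigl(e(1+s)/s\bigr).
\]
\end{lemma}

\begin{proof}
Let $F^{(i)}$ be the value of $F$ when $t_i$ is set to zero. By \eqref{eq:mono}, this change lowers $L(t)$ by an amount between 0 and the two-point entropy $H(t_i,T-t_i)$. The same holds for $\sum_cL(tP_c)$, by \eqref{eq:mono} for each $c$ and the superadditivity of $H$. Hence
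\[
|F-F^{(i)}|\le H(t_i,T-t_i)\le t_i\log(eT/t_i).
\]
As $F^{(i)}$ does not depend on the $i$th pair, the Efron--Stein inequality \cite{BLM} gives $\Var F\le\sum_i\E(F-F^{(i)})^2$. The function $g(y)=y\log^2(e/y)$ is concave on $[0,1]$. Two applications of Jensen's inequality yield
\[
\Var F\le\E\Bigl[T^2\sum_ip_i\,g(p_i)\Bigr]\le\E\Bigl[T^2g\Bigl(\sum_ip_i^2\Bigr)\Bigr]\le s\log^2\frac{e\,\E T^2}{s},
\]
and $\E T^2\le1+s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $Q(c)=\sum_mq_mP(c\mid m)$, discarding messages with $Q(c)=0$. Let $q^c$ be the posterior on labels when the prior is $q$. Put $\ell^c=P(c\mid X_1)/Q(c)$. By \eqref{eq:G} and homogeneity,
\begin{equation}\label{eq:mean}
\E[TG]=\sum_cQ(c)\,\Gamma(\ell^c).
\end{equation}
The $Q$-average of the quantities $D$ in Lemma \ref{lem:linear} is $I_q$. The $Q$-average of the quantities $V$ is
\[
\sum_{c,m}Q(c)\,q^c_m\log^2\frac{q^c_m}{q_m}\le\sum_mq_m\log^2q_m+\sum_cQ(c)\sum_mq^c_m\log^2q^c_m\le2\log^2(ek).
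\]
The last step is Jensen's inequality for $\log^2(ey)$, which is concave on $[1,\infty)$. Therefore
\[
|\E[TG]-\kappa I_q|\le2\eta\,(1+2\log^2(ek))\le5\eta\log^2(ek).
\]
Lemma \ref{lem:var} gives $\E|TG-\E[TG]|\le\sqrt s\log(2e/s)$. Finally, $0\le G\le\log k$ gives $\E|G-TG|\le\sqrt s\log k$. We add the three bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $t^m$ be the vector with entries $t_i\mathbf 1[X_i=m]/q_m$. Its total $\rho_m$ has mean 1 and variance at most $s/q_m$, so $\rho_m\to1$ in probability. For $\mu\in[0,\infty)^k$ define
\[
M(\mu)=L\Bigl(\sum_m\mu_mt^m\Bigr)-\sum_m\mu_mL(t^m).
\]
For every channel, \eqref{eq:G} becomes
\begin{equation}\label{eq:M}
TG=M(q)-\sum_cQ(c)M(q^c).
\end{equation}

Fix a probability vector $\mu$. Lemma \ref{lem:linear} gives
\[
\E M(\mu)=\sum_m\mu_m\Gamma\Bigl(\frac{\mathbf 1[X_1=m]}{q_m}\Bigr)-\Gamma\Bigl(\frac{\mu_{X_1}}{q_{X_1}}\Bigr)=\kappa H(\mu)+O(\eta),
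\]
with a constant depending only on $q$. Apply Lemma \ref{lem:var} to the weights $t_i\mu_{X_i}/q_{X_i}$ and the cue that reveals the label. It shows that $\Var M(\mu)\to0$. So $M(\mu)-\kappa H(\mu)\to0$ in probability.

To make this uniform in $\mu$, note that replacing $L$ by $H$ in the definition of $M$ gives $H(\mu\rho)$. By Lemma \ref{lem:basic}, both $M(\mu)$ and $H(\mu\rho)-M(\mu)$ are concave, homogeneous and zero on the axes. They are therefore nondecreasing, and as in \eqref{eq:mono} the increments of $M$ are bounded by those of $H(\mu\rho)$. On the event that all $\rho_m\le2$, the function $M$ thus has a modulus of continuity on the simplex that depends only on $k$. A finite net now gives $\sup_\mu|M(\mu)-\kappa H(\mu)|\to0$ in probability.

By \eqref{eq:M}, $TG-\kappa I_q\to0$ uniformly over channels. The same identity with $H$ in place of $L$ shows that $T\,I(\Phi;C)-I_q\to0$ uniformly. Since $T\to1$ and $I_q\le\log k$, the result follows.
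\end{proof}

\subsection*{Example 2 with Zipf weights}

Let $a=N^\nu$ with $0<\nu<1$. All phenotypes are produced only if every $p_i$ exceeds $1/(N-1+a)$. Most Zipf weights are of order $1/(N\log N)$, so we are far outside the region where \cite{BL} obtain $G=I$. We show that $\kappa\to\nu$.

Taking $x=p$ gives the lower bound in
\[
0\le R(p)-\sum_ip_i\log(1+(a-1)p_i)\le\log2 .
\]
The upper bound follows from Jensen's inequality, because for every $x$
\[
\sum_ip_i\,\frac{1+(a-1)x_i}{1+(a-1)p_i}\le2 .
\]
Replacing $t_i/T$ by $t_i$ inside the logarithms changes $TR(t/T)$ by at most $T|\log T|$. This has bounded mean both before and after multiplication by copies of $B_D$, provided $se^D\le1$. Linear terms do not affect $\gamma$, so for $D=\log\log N$,
\[
\gamma(D)=\E\log\frac{1+(a-1)e^{S_1+D}}{1+(a-1)e^{S_1}}+O(1).
\]
The variable $S_1/\log N$ converges to the uniform law on $[-1,0]$. The logarithm divided by $D$ lies in $[0,1]$. It tends to 1 where $S_1/\log N$ stays above $-\nu$ by a fixed margin, and to 0 where it stays below. Hence $\gamma(D)/D\to\nu$. Lemma \ref{lem:linear} gives $|\gamma(D)/D-\kappa|\le2\eta(1+D^2)/D\to0$.

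\section{Why Zipf's law is needed}

Could some other kind of frequency distribution give every fitness matrix an exchange rate? Within our model it cannot.

\begin{theorem}\label{thm:converse}
Consider a sequence of laws for the weights, indexed by $N$, with $s\to0$. Suppose that for every sequence of fitness matrices there are numbers $\kappa_N\in[0,1]$ such that $G-\kappa_NI(\Phi;C)\to0$ in probability for every fixed $q$ and every fixed channel. Then $\eta\to0$.
\end{theorem}

We need a large supply of fitness matrices. The next lemma says that Lemma \ref{lem:basic} is essentially the only constraint on the load. It is a version of the characterization of mixable losses in \cite{vERW}.

\begin{lemma}\label{lem:realize}
Let $L^*$ be continuous and homogeneous on $[0,\infty)^N$, differentiable in the interior and zero on the axes. Suppose that $L^*$ and $H-L^*$ are concave. For every $\varepsilon>0$ there is a fitness matrix, with rows not necessarily normalized, for which $|R(p)+L^*(p)|\le\varepsilon$ for all $p$.
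\end{lemma}

\begin{proof}
For each interior probability vector $p$, introduce a phenotype with fitnesses $y^p_i=\exp(-\partial_iL^*(p))$. By homogeneity, $\sum_ip_i\log y^p_i=-L^*(p)$. The tangent plane of $L^*$ at an interior point $r$, and that of $H-L^*$ at $p$, give for all $p'$
\[
-\sum_ip'_i\log y^r_i\ \ge\ L^*(p')\ \ge\ -\sum_ip'_i\log y^p_i-\KL(p'\|p).
\]
Choosing $p'_i$ proportional to $p_iy^r_i/y^p_i$ shows that $\sum_ip_iy^r_i/y^p_i\le1$. By Jensen's inequality, no mixture of these phenotypes grows faster than $-L^*(p)$ under $p$. This extends to the boundary by continuity.

Conversely, given any $p'$, let $p$ mix $p'$ with the uniform distribution in proportions $1-\delta$ and $\delta$. Since $\partial_iL^*\ge0$, we have $\sum_ip'_i\log y^p_i\ge-L^*(p)/(1-\delta)$. For small $\delta$, the phenotype $y^p$ therefore comes within $\varepsilon$ of $-L^*$ on a neighborhood of $p'$. By compactness, finitely many phenotypes suffice.
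\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Take $q$ uniform on $k$ labels, and let the cue be a uniformly random set of $j<k$ labels containing the true one. With $h=\log(k/j)$, every $\ell^c$ has the law of $B_h$, and $I(\Phi;C)\to I_q=h$. By \eqref{eq:mean} and the hypothesis, $\gamma(h)-\kappa_Nh\to0$. So whenever $h$ and $b$ are logarithms of rationals greater than 1,
\begin{equation}\label{eq:add}
\gamma(h+b)-\gamma(h)-\gamma(b)\to0
\end{equation}
for every sequence of matrices.

Fix such $h$ and $b$, and put
\begin{align*}
J_i(u)&=Z_i(u-h-b)-Z_i(u-h)-Z_i(u-b)+Z_i(u)\\
&=\int_0^b[z_i(u-h-v)-z_i(u-v)]\,dv .
\end{align*}
Let $\theta_i$ be the indicator of $\{J_i>0\}$. Define a continuous $\varphi_i$ on $[0,\infty)$ by $\varphi_i''(y)=-\theta_i(\log y)/y$ and $\varphi_i(0)=\varphi_i(1)=0$. Both $\varphi_i(y)$ and $-y\log y-\varphi_i(y)$ are concave, so
\[
L^*(t)=|t|\sum_i\varphi_i(t_i/|t|)
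\]
satisfies the hypotheses of Lemma \ref{lem:realize}. Choose matrices from that lemma with $\varepsilon\to0$. Normalizing their rows adds a linear function to the load, which does not affect $\gamma$.

We have $\varphi_i(y)-y\varphi_i'(y)=\int_0^y\theta_i(\log v)\,dv\in[0,y]$. So the derivative in $v$ of $v\sum_i\varphi_i(t_i/v)$ lies in $[0,|t|/v]$, and
\[
\Bigl|L^*(t)-\sum_i\varphi_i(t_i)\Bigr|\le|t|\,\bigl|\log|t|\bigr|\le\bigl||t|-1\bigr|+(|t|-1)^2 .
\]
The mean of the right side tends to zero. The same is true after the weights are multiplied by copies of $B_D$ for fixed $D$, since their total then has variance at most $se^D$. By \eqref{eq:phi},
\[
\gamma(D)=\sum_i\int\theta_i(u)\,[Z_i(u-D)-Z_i(u)]\,du+o(1).
\]
Because $\int J_i=0$, the left side of \eqref{eq:add} equals $\frac12\sum_i\|J_i\|_1+o(1)$. Thus $\sum_i\|J_i\|_1\to0$.

Comparing $J_i(u)$ with $b\,[z_i(u-h)-z_i(u)]$ and using \eqref{eq:d}, we find
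\[
b\,d(h)\le\sum_i\|J_i\|_1+2\int_0^bd(v)\,dv\le o(1)+2b^2 .
\]
Since $b$ can be arbitrarily small, $d(h)\to0$. This holds for a dense set of $h$, and $d$ is 2-Lipschitz, so $\eta\to0$.
\end{proof}

\section{Extending the model to complex organisms}\label{sec:landscape}

So far the payoffs were arbitrary and the labels random. We now allow every frequency distribution and every cue, and draw the payoffs at random. The number of states $N$ is fixed and may be as small as two. It is the set of phenotypes that grows.

Let the rows of $(\xi_{ij})$ be independent copies of a centered Gaussian vector indexed by the phenotypes. The variances are at most 1, and the covariances among phenotypes are arbitrary. Put $\omega=\E\max_j\xi_{1j}$. For additive and for house-of-cards landscapes of unit variance, $\omega$ grows as the square root of the number of loci. Let $w_{ij}=f(\xi_{ij})$, where $f$ is a fixed positive nondecreasing function satisfying
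\[
\lim_{v\to\infty}\frac{f(\lambda v)}{f(v)}=\lambda^\beta\qquad(0<\lambda<1)
\]
for some $\beta\in[0,\infty]$, with $\lambda^\infty=0$.

\begin{theorem}\label{thm:landscape}
Let $\kappa=\min(1,\beta/2)$. For fixed $N$, as $\omega\to\infty$,
\[
\sup_{p,\,C}|G-\kappa I(\Phi;C)|\to0\quad\text{in probability},
\]
where the supremum is over all frequencies and all cues.
\end{theorem}

Thus the covariance structure of the landscape drops out. Fitnesses with Gaussian upper tails give $\kappa=1/2$, and exponential or lognormal fitnesses give $\kappa=1$. The geometry in the proof is that of Milman's proof of Dvoretzky's theorem \cite{Milman}. For independent phenotypes the limiting shapes go back to Fisher \cite{Fisher}.

\begin{proof}
Let $v_j\in\mathbb R^N$ be the $j$th column of $(\xi_{ij})$ divided by $\omega$. For a unit vector $u$, the variable $\max_j\langle u,v_j\rangle$ has the law of $\max_j\xi_{1j}/\omega$. The variance of a Gaussian maximum is at most the largest individual variance \cite{BLM}, so this variable tends to 1 in probability. Taking for $u$ the coordinate vectors and their negatives shows that $\max_j|v_j|$ is bounded in probability. A finite net then makes the convergence uniform in $u$. Hence all $v_j$ have norm at most $1+o(1)$, and every unit vector is within $o(1)$ of some $v_j$.

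Let $K$ be the set of nonnegative vectors dominated by a mixture of the columns of $W$. We claim that, after rescaling, $K$ converges in Hausdorff distance to the set $K_\kappa$ of \eqref{eq:K}.

If $0<\beta<\infty$, divide all entries by $f(\omega)$. By monotonicity, $f(\omega v)/f(\omega)\to v_+^\beta$ uniformly for bounded $v$. Applied coordinatewise, this limit maps the unit ball onto $\{y\ge0:\sum_iy_i^{2/\beta}\le1\}$. Each point of that set is dominated by the image of a unit vector, and its convex hull is $K_\kappa$.

If $\beta=0$ or $\beta=\infty$, divide each row by its maximum, which is $f(\omega(1+o(1)))$. For $\beta=0$, a column with $v_j$ near $(1,\dots,1)/\sqrt N$ has all its entries tending to 1, so $K\to K_0$. For $\beta=\infty$, each $v_j$ eventually has at most one coordinate above $3/4$, and the entries for its other coordinates tend to zero uniformly. Every row contains a 1, so $K\to K_1$.

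Both $K$ and $K_\kappa$ are convex, are closed under lowering coordinates, and eventually contain $(1,\dots,1)/(2N)$. So the claim implies
\begin{equation}\label{eq:sandwich}
(1-o(1))K_\kappa\subseteq K\subseteq(1+o(1))K_\kappa .
\end{equation}
By Example 1, the rescaled matrix has $R(p)=-\kappa H(p)+o(1)$ uniformly in $p$.
\end{proof}

\section{Mixing aggregate and idiosyncratic risk}

Suppose now that individuals can differ in the conditions they meet and in the cues they see. Let $P$ be the joint law of finite-valued variables $(A,\Phi,C)$. Each year the aggregate state $A$ is drawn afresh. Given $A$, each individual independently draws its own environment $\Phi$ and cue $C$. A strategy that responds to $c$ with the fitness vector $y^c\in K$ grows at rate
\[
\E\log\sum_{i,c}P(i,c\mid A)\,y^c_i .
\]
As before, $G$ is the optimal rate with the cue minus the optimal rate without it. For $0<\kappa\le1$ define
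\[
H_\kappa(\Phi\mid C)=\min_U\bigl\{H_U(\Phi\mid C)+\kappa^{-1}\KL(U\|P)\bigr\}.
\]
Here $U$ ranges over laws of $(A,\Phi,C)$ that give $A$ the same marginal as $P$ does, and $H_U$ is Shannon entropy under $U$. Define $H_\kappa(\Phi)$ in the same way with a constant cue.

\begin{theorem}\label{thm:mixed}
In the setting of Theorem \ref{thm:landscape} with $0<\beta<\infty$,
\[
G\to\kappa\,[H_\kappa(\Phi)-H_\kappa(\Phi\mid C)]
\]
in probability, uniformly in $P$.
\end{theorem}

\begin{proof}
For these $\beta$ all rows were rescaled by the same factor, which cancels in $G$. By \eqref{eq:sandwich} we may replace $K$ by $K_\kappa$, and so take $y^c_i=b(i\mid c)^\kappa$ for probability vectors $b(\cdot\mid c)$. The Gibbs variational formula, applied for each value of $A$, writes the growth rate as
\[
\max_U\bigl\{\kappa\,\E_U\log b(\Phi\mid C)-\KL(U\|P)\bigr\}.
\]
For fixed $U$ the best choice is $b(i\mid c)=U(i\mid c)$. The optimal rate is therefore $-\kappa H_\kappa(\Phi\mid C)$ with the cue, and $-\kappa H_\kappa(\Phi)$ without it.
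\end{proof}

Three special cases involve the order $\alpha=1/(1-\kappa)\in(1,\infty]$.
\begin{itemize}
\item If $\Phi$ and $C$ are functions of $A$, all risk is aggregate. Then $U=P$ and the limit is $\kappa I(\Phi;C)$.
\item If $A$ is constant, all risk is idiosyncratic. H\"older's inequality gives the limit $\log\sum_c\|P(\cdot,c)\|_\alpha-\log\|p\|_\alpha$. This is $\kappa$ times Arimoto's information of order $\alpha$, which also measures the value of side information to risk-sensitive gamblers \cite{DS}.
\item If $A=\Phi$, individuals sense a common environment privately, as in \cite{RL,KS}. The limit is $\kappa\max_U\{I_U(\Phi;C)-\kappa^{-1}\KL(U\|P)\}$. This is $\kappa$ times the Augustin--Csisz\'ar information of order $\alpha$, in its variational form \cite{Shayevitz}.
\end{itemize}

\section{Discussion}

We have found two limits in which the payoffs affect the value of a shared cue through a single number. One needs independent random frequencies that obey a local Zipf law, together with random labels, and allows any fitness matrix. The other needs independent, Gaussian-based landscapes with many phenotypes, and allows any frequencies and any cue. In both, measuring the value of one informative cue fixes the value of all the others covered by the theorem, up to a vanishing error.

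Why should frequencies matter so much? Bergstrom and Lachmann described the value of information as a surface joined together from different regions. In some regions a bit earns its full price, and in others the organism ignores small changes in its beliefs. The function $\theta$ in Lemma \ref{lem:replace} records where a given state stands between these extremes. When all states are about equally frequent, different cues move them into different regions, and each cue gets its own price. Under Zipf's law the frequency of the current state is spread over many orders of magnitude. A cue moves it only a short way along this range, so all cues meet nearly the same mixture of regions. The exchange rate is the average price over that mixture.

The results have limits. The errors are additive, and $\kappa$ can be near zero, as it is when the organism has little to gain from distinguishing the states. The theorems then say little about ratios of values. Convergence can be slow: for Zipf weights our bound decays only as $\log\log N/\log N$. Neither limit covers the case in which similar states have similar payoffs and the cue is also aligned with that similarity. Nor have we treated environments that are correlated in time.

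Within these limits, the results support a common experimental practice. A comparison of two sensors in bits is also a comparison in fitness, even when the payoffs are unknown and the organism is far from the bet-hedging region. In the first limit, the condition on the environment concerns only the statistics of its frequencies, and these can be studied without measuring any fitness.

\end{document}
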